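# Sharing Weights across Hierarchical Partitions: The Gradient Complexity of Related Convex Problems and of Hyper-Parameter Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity methods for hyper-parameter tuning stop training runs early, but they train each configuration from scratch. We ask how many gradient steps tuning really requires. We first determine, up to absolute constants, the oracle complexity of solving $N$ convex problems whose minimizers obey an arbitrary convex constraint on their Gram matrix. For example, solving $N$ smooth problems with a common minimizer to accuracy $\alpha$ takes $\Theta(N+N^{3/4}/\sqrt\alpha)$ gradients, whereas for nonsmooth problems a common minimizer saves nothing. We then give a tree search that backs up model weights along a hierarchical partition, and prove that its simple regret is minimax optimal among all first-order algorithms. When the near-optimality dimension is positive and nearby configurations have nearby minimizers, it beats every method that trains from scratch by a polynomial factor.

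## 1. Introduction

Tuning a learning algorithm means maximizing a function $f$ over a set $\mathcal X$ of hyper-parameters, where $f(x)$ scores the model obtained by minimizing a training loss $L_x$. An algorithm spends a budget $\Lambda$, recommends a point $x_\Lambda$, and incurs the simple regret
$$R_\Lambda=\sup_{x\in\mathcal X}f(x)-f(x_\Lambda).$$

Sen et al. (2018) view a truncated training run as a cheap, biased evaluation of $f$. One of their two motivating cases is a smooth convex loss trained by accelerated gradient descent, with bias $O(k^{-2})$ after $k$ steps. There they reach regret $\epsilon$ at cost $O(\epsilon^{-(d+1)})$, where $d$ is the near-optimality dimension. Fiegel et al. (2020) showed that the optimal cost in this fidelity model is $\epsilon^{-d}\cdot\epsilon^{-1/2}$, up to logarithms. This is the number of competitive configurations times the cost of training one.

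The fidelity model discards the weights that training produces. It therefore cannot tell us whether this product is the true price of tuning. Reusing weights is not straightforward: without strong convexity, a point of nearly minimal loss can be far from every minimizer, so it need not be a good start for a neighboring problem.

Our starting point is that accelerated gradient descent can be made to pay only for progress. Either it certifies its answer quickly, or it yields a point that is measurably closer to the minimizers. This progress can be stored and shared, and its total over all problems is bounded.

Our **main contributions** are the following.

(i) We give a formula for the oracle complexity of a family of related convex problems (Theorem 1). It is tight up to absolute constants for every compact convex constraint on the Gram matrix of the minimizers and for every Hölder smoothness class. For one problem it reduces to the classical complexity of convex minimization.

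(ii) We give a weight-sharing tree search and a matching lower bound for all randomized algorithms (Theorems 2 and 3). In the case above, with Lipschitz minimizers on a dyadic partition, the optimal cost is $\epsilon^{-\max\{d,(3d+2)/4\}}$, with an extra factor $\sqrt{\log(1/\epsilon)}$ at $d=2$. For $d>2$, training thus costs a constant number of gradients per configuration on average. Methods that train from scratch need $\epsilon^{-(d+1/2)}$ on the same class.

(iii) We attain the optimal rate up to logarithms without knowing the smoothness of $f$, the bias, or how the minimizers are related (Theorem 4).

## 2. Related Work

Our assumptions on $f$ come from optimistic tree search (Munos, 2011; Grill et al., 2015). Sen et al. (2018; 2019) added fidelities, Fiegel et al. (2020) obtained adaptive minimax rates with Kometo, and de Montbrun & Gerchinovitz (2024) treated certified optimization. Like Hyperband (Li et al., 2018), these methods see only the scores of training runs. Population-based training (Jaderberg et al., 2017) reuses weights heuristically.

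For solution paths, Ndiaye et al. (2019) bound the number of grid points. Dong et al. (2025) are closest to our aim: they share gradients across hyper-parameters through a basis expansion and prove upper bounds for strongly convex losses. Work on learned warm starts (Khodak et al., 2022; Srinivas & Blum, 2024) assumes that each solve reveals an exact solution, which fails here. Woodworth & Srebro (2016) determine the complexity of minimizing the average of $N$ losses, whereas we must solve each one.

Several of our tools are borrowed. Moving a shared initialization toward trained weights resembles Reptile (Nichol et al., 2018). Sharing updates through a task kernel comes from online multitask learning (Cavallanti et al., 2010), and Cesa-Bianchi et al. (2021) prove regret bounds with a dependence on task spread analogous to Corollary 1(i). Weights indexed by a tree are a form of chaining (Gaillard & Gerchinovitz, 2015). Turning an inexact solve into a step toward the solution set is in the spirit of Solodov & Svaiter (1999). Our hard functions modify the chain of Nemirovski & Yudin (1983), with local smoothing (Guzmán & Nemirovski, 2015) and random directions (Woodworth & Srebro, 2016).

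## 3. Problem Setting

Each $x\in\mathcal X$ has a convex training loss $L_x:\mathbb R^n\to\mathbb R$ with $\beta$-Lipschitz gradient. Its minimum $L_x^*$ is attained at a point $w^*(x)$ of Euclidean norm at most $D$. Weights $w$ receive a score $V(x,w)$, and $f(x)=V(x,w^*(x))$. We assume that $f$ attains its maximum $f^*$ at a point $x^*$, and that $\beta$ and $D$ are known.

**Queries and Cost:** A query $(x,w)$ costs one unit and returns $L_x(w)$, $\nabla L_x(w)$ and $V(x,w)$. Only queries are counted. Our upper bounds hold for every $n$, and our lower bounds for all sufficiently large $n$.

An algorithm is *cold-start* if, in every query $(x,w)$, the vector $w$ lies in the span of the gradients previously returned at the same $x$. Any multi-fidelity method whose fidelities are runs of accelerated gradient descent from the origin is cold-start.

### 3.1. Hierarchical Partitions and Assumptions

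We are given a tree of nonempty cells with root $\mathcal X$, in which each cell is partitioned into $K\ge2$ children. A cell $P$ has depth $h(P)$ and a representative $x_P\in P$.

**Assumption 1** (Grill et al., 2015)**.** *For some $\nu>0$ and $\rho\in(0,1)$, and for all $h$, we have $f\ge f^*-\nu\rho^h$ on the depth-$h$ cell containing $x^*$.*

**Definition 1.** *We call $d\ge 0$ a near-optimality dimension of $f$, with constant $C$, if for every $h$ at most $C\rho^{-dh}$ cells $P$ of depth $h$ satisfy $\sup_Pf\ge f^*-2\nu\rho^h$.*

### 3.2. Families of Related Problems

Underneath tuning lies a more basic task. Let $L_1,\dots,L_N$ be differentiable convex functions on $\mathbb R^n$ with
$$\|\nabla L_j(w)-\nabla L_j(w')\|\le\beta\|w-w'\|^\eta .$$
Here $\eta\in[0,1]$. The smooth case is $\eta=1$, and the Lipschitz, or nonsmooth, case is $\eta=0$.

Let $\mathcal G$ be a known compact convex set of positive semidefinite $N\times N$ matrices. We are promised that the losses have minimizers $w_j^*$ whose Gram matrix $(\langle w_i^*,w_j^*\rangle)_{i,j}$ lies in $\mathcal G$. Put $D_j^2=\max_{G\in\mathcal G}G_{jj}$, and assume $D_j>0$.

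A query returns the value and gradient of one loss at one point. The goal is to output $\hat w_1,\dots,\hat w_N$ with $L_j(\hat w_j)-L_j^*\le\alpha_j$ for all $j$, where the $\alpha_j>0$ are given. Let $T^*$ be the least budget with which, for every $n$, some randomized algorithm succeeds with probability at least $2/3$ on every instance.

**Discussion:** An upper bound on the norm of a linear combination of minimizers is a linear constraint on the Gram matrix. So $\mathcal G$ can express clusters, slow drift, Lipschitz dependence on any metric, or bounds on higher-order differences.

## 4. Algorithms

Our building block is accelerated gradient descent (Nesterov, 1983; Tseng, 2008) with a stopping rule. Besides the trained weights $\hat w$, it returns a point $w^+$ to be shared.

**Algorithm 1** TRAIN$(L,\bar w,\alpha,D)$

1. Let $y_0=z_0$ be the projection of $\bar w$ on the ball $\{\|w\|\le D\}$.
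2. For $t=1,2,\dots$, put $A_t=t(t+1)/(4\beta)$ and $\omega_t=2/(t+1)$, and compute
$$q_t=(1-\omega_t)y_{t-1}+\omega_tz_{t-1},\quad z_t=z_{t-1}-\tfrac{t}{2\beta}\nabla L(q_t),\quad y_t=(1-\omega_t)y_{t-1}+\omega_tz_t .$$
3. Stop at the first $k\ge1$ with $2D\|z_k-z_0\|\le\alpha A_k$.
4. Return $\hat w=y_k$ and $w^+=(z_0+z_{k-1})/2$.

### 4.1. Algorithm with known parameters

Every cell stores a vector. A run starts from the sum of the vectors on its path from the root, and its displacement is then backed up along that path.

**Algorithm 2** WSTS: Weight-Sharing Tree Search

1. Arguments: $(\nu',\rho')$, nonincreasing accuracies $(\alpha_h)$, shares $p_h\ge0$ with $\sum_hp_h\le1$, and a budget.
2. Set $e_h=\nu'\rho'^h$, $\mathcal A_0=\{\mathcal X\}$, and $\theta_P=0$ for every cell $P$.
3. For $h=0,1,\dots$, process each $P\in\mathcal A_h$, whose path from the root is $P_0,\dots,P_h=P$:
   - Let $\bar w=\sum_{l\le h}\theta_{P_l}$ and $(\hat w,w^+)=\text{TRAIN}(L_{x_P},\bar w,\alpha_h,D)$.
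   - Add $p_l(w^+-\bar w)$ to $\theta_{P_l}$ for each $l\le h$.
   - Query the score $U_P=V(x_P,\hat w)$.

   Then let $\mathcal A_{h+1}$ consist of the children of those $P\in\mathcal A_h$ with $U_P\ge\max_{P'\in\mathcal A_h}U_{P'}-3e_h$.
4. When the budget runs out, return the $x_P$ that maximizes $U_P-e_{h(P)}$ over scored cells, or any point if there are none.

### 4.2. Algorithm without knowledge of the parameters

As in POO and MFPDOO (Grill et al., 2015; Sen et al., 2018), we run several instances and compare their recommendations.

**Algorithm 3** PWSTS: Parallel Weight-Sharing Tree Search

1. Let $\ell=\lceil\log_2\Lambda\rceil$. Form all $I=\Theta(\ell^4)$ triples with
$$\nu'\in\{2^i:|i|\le\ell\},\qquad \rho'\in\{i/\ell^2:1\le i<\ell^2\},\qquad \alpha\in\{2^{-i}:0\le i\le3\ell\}.$$
2. For each triple, run WSTS with $\alpha_h\equiv\alpha$, $p_h=1/((h+1)(h+2))$ and budget $\lfloor\Lambda/(2I)\rfloor$.
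3. Train each recommendation from the origin for $\lfloor\Lambda/(2I)\rfloor-1$ accelerated steps. Return the one with the best score.

## 5. Theoretical Results

We begin with the general result. With the convention $0^0=1$, define
$$\Psi=\max\Big\{\sum_{j=1}^N\Big(\frac{\beta D_j|M_{jj}|^\eta}{\alpha_j}\Big)^{\frac2{1+3\eta}}:\ M\in\mathbb R^{N\times N},\ MM^\top\preceq G\text{ for some }G\in\mathcal G\Big\}.$$
One can read $M_{ij}$ as the coordinate of $w_i^*$ along the $j$th of $N$ orthonormal directions. So $\Psi$ measures how far the minimizers can extend, simultaneously, each along a direction of its own.

**Theorem 1.** *Let $\eta\in[0,1]$, and let $\alpha_j\le\beta D_j^{1+\eta}/4$ for all $j$. Then*
$$T^*=\Theta(N+\Psi),$$
*with absolute constants. The upper bound is attained by a deterministic algorithm that treats the losses one at a time, in any order.*

The proof is in Appendices A to C. Two special cases follow.

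**Corollary 1.** *Let $\eta=1$, $\alpha_j\equiv\alpha\le\beta D^2/4$ and $0\le\delta\le D$, and let all minimizers have norm at most $D$. Then $T^*=\Theta\big(N+N\sqrt{\beta Dr/\alpha}\big)$, where*

*(i) $r=\delta+D/\sqrt N$ if the promise is $\|w_i^*-w_j^*\|\le\delta$ for all $i,j$;*

*(ii) $r=\sqrt{D\delta}+D/\sqrt N$ if the promise is $\|w_{j+1}^*-w_j^*\|\le\delta$ for all $j$.*

Taking $\delta=0$ gives $\Theta(N+N^{3/4}\sqrt{\beta D^2/\alpha})$. For $\eta=0$, in contrast, Theorem 1 gives $\Theta(\sum_j(\beta D_j/\alpha_j)^2)$ however the minimizers are related.

We now return to tuning, under two further conditions.

**Assumption 2.** *For some $c,a>0$ and all $x,w$, we have $|V(x,w)-f(x)|\le c\,(L_x(w)-L_x^*)^{1/a}$.*

**Motivation:** This gives bias $O(k^{-2/a})$ after $k$ accelerated steps. The example of Sen et al. (2018) is $a=1$. Least squares, with a score that is Lipschitz in the fitted values, has $a=2$.

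**Assumption 3.** *For some $s\ge0$, we have $\|w^*(x)-w^*(y)\|\le2D\rho^{sh}$ whenever $x$ and $y$ share a cell of depth $h$.*

**Motivation:** On dyadic cubes with $\rho=1/2$, a Lipschitz choice of minimizers gives $s=1$ for a suitable $D$. The case $s=0$ imposes nothing.

Define
$$\kappa=d+\tfrac12\big(a-\min\{s,d/2\}\big)_+,\qquad T(\epsilon)=\begin{cases}\epsilon^{-\kappa}\sqrt{\log(1/\epsilon)}&\text{if }0<d=2s\le2a,\\ \epsilon^{-\kappa}&\text{otherwise.}\end{cases}$$
An instance is *admissible* if it satisfies Assumptions 1–3 and Definition 1. Constants in the remaining theorems may depend on $K,\nu,\rho,d,C,\beta,D,c,a,s$, but not on $n$.

**Theorem 2.** *For small $\epsilon$, let $H$ be the least integer with $4\nu\rho^H\le\epsilon$. Run WSTS with $(\nu',\rho')=(\nu,\rho)$, with $\alpha_h=(\nu\rho^h/c)^a$, and with $p$ the probability vector on $\{0,\dots,H\}$ proportional to $\rho^{(s-d/2)h}$. On every admissible instance, a budget $O(T(\epsilon))$ suffices for $R_\Lambda\le\epsilon$.*

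**Theorem 3.** *Let $d\le\log K/\log(1/\rho)$ and $C\ge K^{1+h_0}$, where $h_0=\lceil\log4/\log(1/\rho)\rceil$. There is $c_0>0$ such that the following hold for every small $\epsilon$ and all sufficiently large $n$.*

*(i) Every randomized algorithm with $\Lambda\le c_0T(\epsilon)$ has $R_\Lambda\ge\epsilon$ with probability at least $1/5$ on some admissible instance.*

*(ii) For cold-start algorithms the same holds whenever $\Lambda\le c_0\epsilon^{-(d+a/2)}$, even on instances where $w^*(x)$ is constant.*

The restriction on $d$ loses nothing, since there are only $K^h$ cells of depth $h$.

**Comparison with MFDOO and Kometo:** Apart from the case with the logarithm, the minimax regret is $\Theta(\Lambda^{-1/\kappa})$. The optimal rate in the fidelity model is $\Lambda^{-1/(d+a/2)}$ up to logarithms (Fiegel et al., 2020), and Theorem 3(ii) shows that Assumption 3 does not help cold-start methods. We have $\kappa<d+a/2$ exactly when $d>0$ and $s>0$. Thus multi-fidelity search has the optimal exponent if $d=0$ or $s=0$, and is polynomially suboptimal otherwise. If $s\ge a$ and $d>2a$, the regret is $\Lambda^{-1/d}$, as if $f$ could be evaluated exactly at unit cost.

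**Theorem 4.** *On every admissible instance, PWSTS has $R_\Lambda=O\big((\Lambda/\log^6\Lambda)^{-1/\kappa}\big)$. It uses no knowledge of $\nu,\rho,d,C,c,a$ or $s$.*

Theorems 2 and 4 are proved in Appendix D, and Theorem 3 in Appendix E.

## 6. Conclusion

We determined how much computation related convex problems can share, and deduced the gradient complexity of tuning over hierarchical partitions. The results are theoretical and concern exact gradients in high dimension. Our classes relate the losses through their minimizers only, and further regularity of $x\mapsto L_x$ may permit further savings. We have not treated stochastic gradients or optimized the logarithm in Theorem 4.

## References

Cavallanti, G., Cesa-Bianchi, N., and Gentile, C. Linear algorithms for online multitask classification. *JMLR*, 2010.

Cesa-Bianchi, N., Laforgue, P., Paudice, A., and Pontil, M. Multitask online mirror descent. arXiv:2106.02393, 2021.

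de Montbrun, É. and Gerchinovitz, S. Certified multi-fidelity zeroth-order optimization. *SIAM/ASA J. Uncertainty Quantification*, 2024.

Devolder, O., Glineur, F., and Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

Dong, Q., Grigas, P., and Gupta, V. Beyond discretization: Learning the optimal solution path. *AISTATS*, 2025.

Fiegel, C., Gabillon, V., and Valko, M. Adaptive multi-fidelity optimization with fast learning rates. *AISTATS*, 2020.

Gaillard, P. and Gerchinovitz, S. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

Grill, J.-B., Valko, M., and Munos, R. Black-box optimization of noisy functions with unknown smoothness. *NeurIPS*, 2015.

Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

Jaderberg, M. et al. Population based training of neural networks. arXiv:1711.09846, 2017.

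Khodak, M., Balcan, M.-F., Talwalkar, A., and Vassilvitskii, S. Learning predictions for algorithms with predictions. *NeurIPS*, 2022.

Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A., and Talwalkar, A. Hyperband: A novel bandit-based approach to hyperparameter optimization. *JMLR*, 2018.

Munos, R. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.

Ndiaye, E., Le, T., Fercoq, O., Salmon, J., and Takeuchi, I. Safe grid search with optimal complexity. *ICML*, 2019.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 1983.

Nichol, A., Achiam, J., and Schulman, J. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

Sen, R., Kandasamy, K., and Shakkottai, S. Multi-fidelity black-box optimization with hierarchical partitions. *ICML*, 2018.

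Sen, R., Kandasamy, K., and Shakkottai, S. Noisy blackbox optimization using multi-fidelity queries: A tree search approach. *AISTATS*, 2019.

Solodov, M. and Svaiter, B. A hybrid projection-proximal point algorithm. *J. Convex Analysis*, 1999.

Srinivas, V. and Blum, A. Competitive strategies to use "warm start" algorithms with predictions. arXiv:2405.03661, 2024.

Tseng, P. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A. Training and Sharing

**Lemma 1.** *Let $0<\eta\le1$, and let $L$ be a loss as in Section 3.2 with a minimizer of norm at most $D$. For TRAIN, modified as below if $\eta<1$, there is $r\ge0$ such that:*

*(a) $L(\hat w)-L^*\le\alpha$;*

*(b) $\|w^+-u\|^2\le\|\bar w-u\|^2-r^2/8$ for every minimizer $u$ with $\|u\|\le D$;*

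*(c) at most $1+O\big((\beta Dr^\eta/\alpha)^{2/(1+3\eta)}\big)$ queries are made, with an absolute constant.*

*If $\eta=1$, then also $r\le4D$.*

*Proof.* The projection gives $\|z_0-u\|\le\min\{\|\bar w-u\|,2D\}$.

*The case $\eta=1$.* Write $g_t=\nabla L(q_t)$ and $a_t=A_t-A_{t-1}=\omega_tA_t=t/(2\beta)$. We have $y_t-q_t=\omega_t(z_t-z_{t-1})$ and $\beta A_t\omega_t^2\le1$. Smoothness, then convexity, give
$$\begin{aligned}A_tL(y_t)&\le A_t\big[L(q_t)+\langle g_t,y_t-q_t\rangle\big]+\tfrac12\|z_t-z_{t-1}\|^2\\&\le A_{t-1}L(y_{t-1})+a_tL(u)+a_t\langle g_t,z_t-u\rangle+\tfrac12\|z_t-z_{t-1}\|^2\\&=A_{t-1}L(y_{t-1})+a_tL(u)+\tfrac12\|z_{t-1}-u\|^2-\tfrac12\|z_t-u\|^2 .\end{aligned}$$
Summing yields the usual potential inequality:
$$A_t(L(y_t)-L^*)\le\tfrac12\|z_0-u\|^2-\tfrac12\|z_t-u\|^2\le\langle z_t-z_0,u-z_0\rangle\le2D\|z_t-z_0\|.\tag{1}$$
In particular $\|z_t-u\|\le\|z_0-u\|$. Hence $\|z_t-z_0\|\le4D$, so the run stops, and (1) gives (a).

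Put $r=\|z_{k-1}-z_0\|$. Part (b) follows from the identity
$$\big\|\tfrac{z_0+z}2-u\big\|^2=\tfrac12\|z_0-u\|^2+\tfrac12\|z-u\|^2-\tfrac14\|z-z_0\|^2\tag{2}$$
with $z=z_{k-1}$. If $k\ge2$, the stopping test failed at $k-1$, so $2Dr>\alpha(k-1)^2/(4\beta)$. Thus $k\le1+\sqrt{8\beta Dr/\alpha}$, which is (c).

*The case $\eta<1$.* We use inexact smoothness, as in Devolder et al. (2014). For $\chi>0$ put $\beta'=\beta\chi^{\eta-1}$. The weighted AM–GM inequality gives
$$\beta b^{1+\eta}/(1+\eta)\le\beta'(b^2+\chi^2)/2\qquad(b\ge0).$$
So the smoothness inequality holds with constant $\beta'$ and additive error $\beta'\chi^2/2$. If we run $k$ steps with $\beta'$ in place of $\beta$, the first inequality in (1) acquires the error $(\beta'\chi^2/2)\sum_{t\le k}A_t\le\chi^2k^3/4$.

For $k=1,2,4,\dots$, make such a run from $z_0$ with
$$b_k=\min\Big\{5D,\Big(\frac{\alpha k^{(1+3\eta)/2}}{24\beta D}\Big)^{1/\eta}\Big\},\qquad\chi=\frac{b_k}{2k^{3/2}} .$$
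Its error is at most $b_k^2/16$. Stop at the first run with $\|z_k-z_0\|\le b_k$. A run with $b_k=5D$ always passes this test, because $\|z_k-u\|^2\le4D^2+25D^2/8<9D^2$. On stopping, $\hat w=y_k$ satisfies
$$L(\hat w)-L^*\le3Db_k/A_k\le24\beta Db_k^\eta k^{-(1+3\eta)/2}\le\alpha .$$

If $k=1$, take $w^+=z_0$ and $r=0$. Otherwise let $z$ be the last $z$-iterate of the preceding run, and take $w^+=(z_0+z)/2$ and $r=\|z-z_0\|>b_{k/2}$. By (2), $\|w^+-u\|^2\le\|z_0-u\|^2+r^2/16-r^2/4$, which gives (b). Since $b_{k/2}<5D$, the number of queries is less than $2k\le4(24\beta Dr^\eta/\alpha)^{2/(1+3\eta)}$. ∎

Suppose now that problem $j$ has a feature vector $\phi_j$ and a number $t_j>0$ with $\|\phi_j\|^2\le t_j$. The *sharing scheme* keeps a matrix $\Theta$, initially zero. It trains problem $j$ from $\bar w=\Theta\phi_j$, then adds $(w^+-\bar w)\phi_j^\top/t_j$ to $\Theta$.

**Lemma 2.** *Suppose that, for each processed problem $j$, the vector $\Theta^*\phi_j$ is a minimizer in the ball used by TRAIN. Then the numbers $r_j$ of Lemma 1 satisfy $\sum_jr_j^2/t_j\le8\|\Theta^*\|_F^2$.*

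*Proof.* Put $u=\Theta^*\phi_j$. The update for problem $j$ changes $\|\Theta-\Theta^*\|_F^2$ by at most
$$\frac{2\langle w^+-\bar w,\bar w-u\rangle+\|w^+-\bar w\|^2}{t_j}=\frac{\|w^+-u\|^2-\|\bar w-u\|^2}{t_j}\le-\frac{r_j^2}{8t_j}.$$
Sum over $j$. ∎

## B. Upper Bound in Theorem 1

If $\eta=0$, each $L_j$ is $\beta$-Lipschitz, because its gradient vanishes at a minimizer. The subgradient method solves it with $\lceil(\beta D_j/\alpha_j)^2\rceil$ queries (Nemirovski & Yudin, 1983).

Let $\eta>0$, and for $r\in\mathbb R^N$ put
$$g(r)=\sum_j(\beta D_j|r_j|^\eta/\alpha_j)^{2/(1+3\eta)}.$$
This function is concave on the nonnegative orthant and homogeneous of degree at most $1/2$. The right features come from duality.

**Lemma 3.** *There is a positive definite matrix $Q$ such that $\operatorname{tr}(Q^{-1}G)\le1$ for all $G\in\mathcal G$, and $g(r)\le2\Psi$ whenever $\sum_jr_j^2/Q_{jj}\le1$.*

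*Proof.* Let $\mathcal U$ be the set of symmetric $G$ such that $G\succeq MM^\top$ for some $M$ with $g(\operatorname{diag}M)\ge2\Psi$. It is closed, since bounded matrices $G$ have bounded witnesses $M$.

It is also convex. Changing the signs of columns, we may take two witnesses $M_1,M_2$ to have nonnegative diagonals. For $M=\lambda M_1+(1-\lambda)M_2$, concavity gives $g(\operatorname{diag}M)\ge2\Psi$, and
$$\lambda M_1M_1^\top+(1-\lambda)M_2M_2^\top-MM^\top=\lambda(1-\lambda)(M_1-M_2)(M_1-M_2)^\top\succeq0 .$$

Since $\Psi>0$, the set $\mathcal U$ is disjoint from the compact convex set $\{tG:t\in[0,1],G\in\mathcal G\}$, which contains $0$. Strict separation gives a symmetric $Y$ with $\operatorname{tr}(YG)<1$ on $\mathcal G$ and $\operatorname{tr}(YG)>1$ on $\mathcal U$.

For $v\ne0$, large multiples of $vv^\top$ lie in $\mathcal U$: choose $j$ with $v_j\ne0$, and let $M$ have a multiple of $v$ in column $j$ and zeros elsewhere. Hence $Y$ is positive definite. Put $Q=Y^{-1}$.

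Given $r$, the matrix $M=Q\operatorname{diag}(r_j/Q_{jj})$ has diagonal $r$, and $\operatorname{tr}(YMM^\top)=\sum_jr_j^2/Q_{jj}$. If this is at most $1$, then $MM^\top\notin\mathcal U$, so $g(r)<2\Psi$. ∎

Run the sharing scheme with $\phi_j$ the $j$th column of $Q^{1/2}$, with $t_j=Q_{jj}$, and with accuracy $\alpha_j$ and radius $D_j$. Let $W$ have columns $w_j^*$, and put $\Theta^*=WQ^{-1/2}$. Then $\Theta^*\phi_j=w_j^*$ and $\|\Theta^*\|_F^2=\operatorname{tr}(Q^{-1}W^\top W)\le1$.

Lemma 2 gives $\sum_jr_j^2/Q_{jj}\le8$. Lemma 3 and homogeneity give $g(r)\le4\Psi$. By Lemma 1, every problem is solved and the total cost is $O(N+\Psi)$. ∎

## C. Lower Bound in Theorem 1

### C.1. Two losses that are hard to distinguish

Given orthonormal vectors $v_1,\dots,v_k$ and numbers $0<r\le D$, put
$$\Delta=\frac r{4k^{3/2}},\qquad\tau=\frac D{4\sqrt k},\qquad\gamma=\frac{\beta\Delta^\eta}8,\qquad\mu=\beta\Delta^{\eta-1}.$$
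For $\sigma\in\{0,1\}$ define
$$F^\sigma(y)=\gamma\max\Big\{\max_{i\le k}\big[(k+1-i)\Delta-\langle v_i,y\rangle\big],\ -\sigma\tau,\ 2\|y\|-3D\Big\}.$$
Let $L^\sigma(w)=\min_y\{F^\sigma(y)+\frac\mu2\|y-w\|^2\}$ be its Moreau envelope.

The envelope is convex and has the same minimizers and minimum as $F^\sigma$. Its gradient is $\mu(w-y)$ at the minimizing $y$. This gradient is $\mu$-Lipschitz and has norm at most $2\gamma$, the Lipschitz constant of $F^\sigma$. We record three consequences.

**Smoothness.** Gradients at distance $b$ differ by at most $\min\{\mu b,4\gamma\}\le\mu\min\{b,\Delta\}\le\beta b^\eta$.

**Locality.** The minimizing $y$ is within $2\gamma/\mu=\Delta/4$ of $w$. So the answer at $w$ depends only on $F^\sigma$ restricted to the closed ball $\mathbb B(w,\Delta/4)$.

**Minimizers.** Let $\|w\|\le D$. If $\langle v_i,w\rangle\ge r/(4\sqrt k)$ for all $i$, then $w$ minimizes $L^0$, with value $0$. If $\langle v_i,w\rangle\ge D/(2\sqrt k)$ for all $i$, then $w$ minimizes $L^1$, with value $-\Gamma$, where
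$$\Gamma=\gamma\tau\ge\frac{\beta Dr^\eta}{128\,k^{(1+3\eta)/2}}.\tag{3}$$

For $t\le k$, let $F^{(t)}$ be $F^\sigma$ with the term $-\sigma\tau$ and the terms $i>t$ deleted. Call $w$ *$t$-blind* if $\|w\|>5D$, or if $|\langle v_i,w\rangle|\le\Delta/4$ for all $i\ge t$. For such $w$,
$$F^0=F^1=F^{(t)}>0\quad\text{on }\mathbb B(w,\Delta/4).\tag{4}$$
In the first case the norm term is positive and dominates. In the second, $|\langle v_i,y\rangle|\le\Delta/2$ on the ball for $i\ge t$. So term $t$ is at least $\Delta/2$ and at least every later term.

Now take several problems with parameters $(k_j,r_j,D_j)$, and put $S=\sum_jk_j$. Let all their vectors $v_{j,i}$ form a uniformly random orthonormal system in $\mathbb R^n$, and write $\bar v_j=k_j^{-1/2}\sum_iv_{j,i}$. Independently draw $J$ with $\Pr(J=j)=k_j/S$. Problem $J$ has loss $L_J^1$, and every other problem has loss $L_j^0$.

**Lemma 4.** *Let $n$ be sufficiently large. For any algorithm making at most $T$ queries, there is a reference run, independent of $J$, such that the following holds with probability at least $0.99-T/S$. The true run equals the reference run, and the weights $\hat w_J$ that it outputs, if any, satisfy $L_J^1(\hat w_J)\ge0$.*

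*Proof.* In the reference run, answer the $t$th query to problem $j$ with the envelope of $F_j^{(t)}$ if $t\le k_j$, and with $L_j^0$ afterwards. This does not involve $J$.

Let $E$ be the event that the $t$th query to $j$ is $t$-blind, for all $j$ and all $t\le k_j$. For this purpose, count the output $\hat w_j$ as one further query to $j$.

Reveal each vector when it is first used in an answer. When the $t$th query $w$ to $j$ is chosen, the vectors $v_{j,i}$ with $i\ge t$ are unrevealed. Given the past, each is uniform on the unit sphere of a subspace of dimension at least $n-S$. If $\|w\|\le5D_j$, then $\mathbb E\langle v_{j,i},w\rangle^2\le25D_j^2/(n-S)$. Markov's inequality and a union bound over at most $S^2$ triples $(j,t,i)$ give $\Pr(E)\ge0.99$ for large $n$.

Let $T_j$ be the number of actual queries to $j$ in the reference run. Since $\sum_jk_j\mathbf 1\{T_j\ge k_j\}\le T$, we have $\Pr(T_J\ge k_J)\le T/S$. On $E\cap\{T_J<k_J\}$, locality and (4) show that every reference answer is the true answer, so the two runs coincide. They also give $L_J^1(\hat w_J)\ge0$. ∎

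### C.2. Completing the proof

Choose $M$ and $G$ attaining $\Psi$, with $r_j=M_{jj}\ge0$. If $\eta=0$, choose $G\in\mathcal G$ with positive diagonal, which exists by convexity, and take $M=G^{1/2}$ so that every $r_j>0$. In all cases $r_j\le D_j$. Set
$$k_j=\Big\lfloor\big(\beta D_jr_j^\eta/(256\alpha_j)\big)^{2/(1+3\eta)}\Big\rfloor .$$
Then $S\ge\Psi/256^2-N$. Suppose $S>0$. Use the construction above for the problems with $k_j\ge1$, and give the others the zero loss. By (3), $\Gamma_j\ge2\alpha_j$.

We check that the promise holds for every outcome. Let $w_j^0\in\mathbb R^{2N}$ be row $j$ of $[M,\ (G-MM^\top)^{1/2}]$. These vectors have Gram matrix $G$, and coordinate $j$ of $w_j^0$ is $r_j$. Choose also vectors $w_j^1\in\mathbb R^N$ with Gram matrix in $\mathcal G$ and $\|w_J^1\|=D_J$. By convexity, the vectors $w_j=(w_j^0,w_j^1)/\sqrt2$ have Gram matrix in $\mathcal G$.

The coordinate vectors indexed by $j\ne J$ with $k_j\ge1$, together with $(0,w_J^1/D_J)$, are orthonormal in $\mathbb R^{3N}$. Embed $\mathbb R^{3N}$ isometrically in $\mathbb R^n$ so that they go to the corresponding $\bar v_j$ and $\bar v_J$, and their orthogonal complement is orthogonal to every $v_{j,i}$. After this embedding,
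$$\langle v_{j,i},w_j\rangle=\frac{r_j}{\sqrt{2k_j}}\quad(j\ne J),\qquad\langle v_{J,i},w_J\rangle=\frac{D_J}{\sqrt{2k_J}},\qquad\|w_j\|\le D_j .$$
So every $w_j$ minimizes its loss, and the promise holds. By Lemma 4, the algorithm fails on problem $J$ with probability at least $0.99-T/S$. Hence $T^*\ge S/2$.

It remains to show $T^*\ge N/3$. Draw $J$ and a sign uniformly, and let every loss except $L_J$ be zero. Let $L_J$ be the Huber function of $b=(\text{first coordinate of }w)\mp D_J$ that vanishes at $b=0$ and has derivative
$$\beta D_J^{\eta-1}\max\{-D_J/2,\min\{b,D_J/2\}\}.$$
This has the required smoothness, and a rotation of the vectors $w_j^1$ verifies the promise. Its value is at least $3\beta D_J^{1+\eta}/8>\alpha_J$ when $|b|\ge D_J$, so no output is correct for both signs.

Against all-zero answers, the algorithm queries $J$ with probability at most $T/N$. Its success probability is therefore at most $1/2+T/(2N)$, which forces $T^*\ge N/3$. The two bounds together give $T^*=\Omega(N+\Psi)$. ∎

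### C.3. Proof of Corollary 1

A matrix $M$ is feasible for $\Psi$ exactly when its rows obey the stated norm and distance bounds. By Jensen's inequality, it suffices to show that the mean of $|M_{jj}|$ is always $O(r)$, and that some feasible $M$ has all diagonal entries $\Omega(r)$.

(i) We have $|M_{jj}|\le\delta+|M_{1j}|$ and $\sum_j|M_{1j}|\le D\sqrt N$. Conversely, take $M=\frac D{2\sqrt N}\mathbf 1\mathbf 1^\top+\frac\delta2\mathrm{Id}$.

(ii) Let $b=\min\{N,\lceil D/\delta\rceil\}$, so that $r=\Theta(D/\sqrt b)$. Split the indices into at most $2N/b$ consecutive blocks of size at most $b$. In a block, write each row as the first row plus successive differences. Cauchy–Schwarz bounds the block's sum of $|M_{jj}|$ by $\sqrt b\,(D+(b-1)\delta)\le2D\sqrt b$. Conversely, take $M_{ij}=D/\sqrt N$ if $b=N$, and $M_{ij}=\frac D{2\sqrt b}(1-|i-j|/b)_+$ otherwise. ∎

## D. Proofs of Theorems 2 and 4

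**Lemma 5.** *Suppose that $\nu\rho^h\le e_h\le4\nu\rho^h$, $c\alpha_h^{1/a}\le e_h$ and $p_h>0$ for all $h\le H$. On an admissible instance, WSTS completes depth $H$ within*
$$O\Big(\sum_{h\le H}\rho^{-dh}+B^{1/2}\Big(\sum_{h\le H}\rho^{-dh}\alpha_h^{-2/3}\Big)^{3/4}\Big),\qquad B^2=\sum_{h\le H}\frac{\rho^{(2s-d)h}}{p_h},\tag{5}$$
*queries. With any budget that lets it do so, its regret is at most $4e_H$.*

*Proof.* By Lemma 1(a) and Assumption 2, $|U_P-f(x_P)|\le e_h$ at each depth $h\le H$. The cell containing $x^*$ therefore scores at least $f^*-2e_h$, and no cell scores above $f^*+e_h$. By induction, that cell survives at every depth $h\le H$.

Every survivor has $f(x_P)\ge f^*-6e_h\ge f^*-24\nu\rho^h$. Fix $m$ with $\rho^m\le1/12$. For $h\ge m$, the ancestor of a survivor at depth $h-m$ is counted in Definition 1. Hence $|\mathcal A_h|=O(\rho^{-dh})$.

Once depth $H$ is complete, the returned cell has $U_P-e_{h(P)}\ge f^*-3e_H$. Its score has error at most $e_{h(P)}$ if $h(P)\le H$. Otherwise the error is at most $e_H$, because the accuracies are nonincreasing. This gives the regret bound.

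For the cost, observe that WSTS is the sharing scheme with $t_P=1$ and features indexed by cells. The vector $\phi_P$ has entry $\sqrt{p_l}$ at the ancestor $P_l$ and is zero elsewhere. The vector $\theta_P$ is $\sqrt{p_{h(P)}}$ times column $P$ of $\Theta$.

For each processed cell $P$ of depth $h\le H$, with parent $P'$, let column $P$ of $\Theta^*$ be
$$\big(w^*(x_P)-w^*(x_{P'})\big)/\sqrt{p_h}.$$
Omit the parent term at the root, and set all other columns to zero. All ancestors of processed cells are processed, so $\Theta^*\phi_P=w^*(x_P)$. Assumption 3 gives $\|\Theta^*\|_F^2=O(B^2)$, and Lemma 2 gives $\sum_Pr_P^2=O(B^2)$.

Cell $P$ costs $O\big(1+\sqrt{r_P/\alpha_{h(P)}}\big)$ queries. By Hölder's inequality,
$$\sum_P\sqrt{r_P/\alpha_{h(P)}}\le\Big(\sum_Pr_P^2\Big)^{1/4}\Big(\sum_P\alpha_{h(P)}^{-2/3}\Big)^{3/4},$$
which proves (5). ∎

**Proof of Theorem 2.** Here $\rho^H=\Theta(\epsilon)$, and Lemma 5 gives regret at most $\epsilon$.

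If $d=0$, the bound $r_P\le4D$ gives cost $O(\sum_{h\le H}\rho^{-ah/2})=O(\epsilon^{-a/2})$, as required.

If $d>0$, the choice of $p$ gives $B=\sum_{h\le H}\rho^{(s-d/2)h}$. This is $O(\epsilon^{-(d/2-s)_+})$ when $d\ne2s$, and $O(\log(1/\epsilon))$ when $d=2s$. So (5) is
$$O\big(\epsilon^{-d}+B^{1/2}\epsilon^{-3d/4-a/2}\big)=O(T(\epsilon)).\qquad∎$$

**Proof of Theorem 4.** Let $\epsilon=(\Lambda/\ell^6)^{-1/\kappa}$, and let $H=O(\ell)$ be the least integer with $\nu\rho^H\le\epsilon$. The definition of $\kappa$ gives $\kappa\ge a/2$, so $\epsilon^a\ge\Lambda^{-2}$. For large $\Lambda$, the grid therefore contains a triple with
$$\nu\le\nu'\le2\nu,\qquad\rho\le\rho'\le\rho+\ell^{-2},\qquad\tfrac12(\nu\rho^H/c)^a\le\alpha\le(\nu\rho^H/c)^a .$$
Also $(\rho'/\rho)^H\le2$, so Lemma 5 applies to this instance.

We have $B^2=O(\ell^3\epsilon^{-(d-2s)_+})$ and $\sum_{h\le H}\rho^{-dh}=O(\ell\epsilon^{-d})$. Hence (5) is $O(\ell^{3/2}\epsilon^{-\kappa})=o(\Lambda/I)$. The instance completes depth $H$ and recommends a point of regret at most $16\epsilon$.

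The final runs have $k=\Theta(\Lambda/\ell^4)$ steps. By the first inequality in (1), their excess loss is at most $2\beta D^2/k^2$. Their scores thus have error $O(k^{-2/a})=O(\epsilon)$, so the selected point has regret $O(\epsilon)$. ∎

## E. Proof of Theorem 3

Adjusting $c_0$, we may assume $\epsilon=\frac\nu2\rho^H$ for a large integer $H$.

**The objective.** Put $\vartheta=d\log(1/\rho)/\log K\in[0,1]$. Let $m_0=1$, and let $m_h=K^{1+\lfloor(h-1)\vartheta\rfloor}$ for $1\le h\le H$. Then $m_{h+1}/m_h\in\{1,K\}$ and $\rho^{-dh}/K\le m_h\le K\rho^{-dh}$.

Mark the root, and mark $m_{h+1}/m_h$ children of each marked cell of depth $h<H$. Call the $N=m_H\ge2$ marked cells of depth $H$ *candidates*. Below depth $H$, mark the cells that contain the representative of a candidate.

Let $h(x)\in\mathbb N\cup\{\infty\}$ be the supremum of the depths of the marked cells containing $x$. Draw a candidate $J$ uniformly, and set
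$$f_0(x)=-\tfrac\nu2\rho^{h(x)},\qquad f(x)=f_0(x)-\epsilon\,\mathbf 1\{x\notin J\}.$$
The maximum is $f^*=0$, attained at $x_J$. Assumption 1 holds because $\epsilon\le\frac\nu2\rho^h$ for $h\le H$, and deeper cells containing $x_J$ lie inside $J$.

A depth-$h$ cell counted in Definition 1 has a marked ancestor at depth $(h-h_0)_+$. There are thus at most $K^{h_0+1}\rho^{-dh}\le C\rho^{-dh}$ such cells. Every point outside $J$ has regret at least $\epsilon$.

**The losses for (i).** Choose $\delta_0,\dots,\delta_H$ as follows, with unspecified terms equal to zero:

- If $d=0$ or $d<2s$, let $\delta_0=D/2$.
- If $d>2s$, let $\delta_H=\frac D2\rho^{sH}$.
- If $d=2s>0$, let $\delta_l=\frac D2(1-\rho^s)\rho^{sl}$ for all $l$.

In each case $\sum_{l\ge h}\delta_l\le\frac D2\rho^{sh}$ for all $h$. Put
$$r=\sum_l\delta_l\sqrt{m_l/N},\qquad\alpha=(\epsilon/c)^a,\qquad k=\Big\lfloor\sqrt{\beta Dr/(128\alpha)}\Big\rfloor .$$
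Then $r\le D$, and $r=\Theta(\epsilon^{\min\{s,d/2\}})$ with an extra factor $\log(1/\epsilon)$ in the third case. Hence $N\max\{k,1\}=\Theta(T(\epsilon))$.

If $k=0$, take $L_x\equiv0$, $w^*\equiv0$ and $V(x,w)=f(x)$. Compare with the run in which all scores are $f_0-\epsilon$. If $\Lambda\le N/4$, that run queries inside $J$ with probability at most $1/4$, and recommends a point of $J$ with probability at most $1/2$. If it does neither, the true run agrees with it and has regret at least $\epsilon$.

If $k\ge1$, use the losses of Lemma 4 with $\eta=1$, one problem per candidate, and common parameters $(k,r,D)$. All points of a candidate share its loss, and all other points have the zero loss. Define
$$V(x,w)=f_0(x)-\min\big\{\epsilon,\ c\,(L_x(w)+\Gamma)^{1/a}\big\}.\tag{6}$$
By (3), $\Gamma\ge\alpha$. Outside $J$ we have $L_x\ge0$, so $V(x,\cdot)\equiv f(x)$. Inside $J$ we have $L_x^*=-\Gamma$. So Assumption 2 holds everywhere.

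For a marked cell $P$ of depth $l\le H$, let $u_P$ be the sum of $\bar v_j$ over the $N/m_l$ candidates inside $P$, scaled to unit length. Set
$$w^*(x)=\tfrac D2\bar v_J+\sum_{\substack{P\ni x\text{ marked}\\h(P)\le H}}\delta_{h(P)}u_P .$$
This vector has norm at most $D$. For two points in one depth-$h$ cell, the vectors differ by at most $2\sum_{l>h}\delta_l\le D\rho^{sh}$.

For $x$ in candidate $j$ we have $\langle v_{j,i},w^*(x)\rangle\ge r/\sqrt k$. If $j=J$, this inner product is also at least $D/(2\sqrt k)$. Thus $w^*(x)$ minimizes $L_x$, and the instance is admissible.

By (6), the score is a known function of $x$ and $L_x(w)$, so it gives no further information and Lemma 4 applies. The reference run recommends a point of $J$ with probability at most $1/N\le1/2$. If $\Lambda\le Nk/4$, the regret is therefore at least $\epsilon$ with probability at least $0.99-1/4-1/2>1/5$. Averaging gives a fixed instance with this property, which proves (i).

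**The losses for (ii).** Keep $f$ and (6), but take $r=D$, so that $k=\Theta(\epsilon^{-a/2})$. Give all candidates the same vectors $v_1,\dots,v_k$. Then $w^*=Dk^{-1/2}\sum_iv_i$ minimizes every loss, and the instance is admissible for every $s$.

Fix a point $x$ in a candidate. We claim that, for $t\le k$, the $t$th query of a cold-start algorithm at $x$ lies in $\operatorname{span}(v_1,\dots,v_{t-1})$. The first query is $0$. If the claim holds up to $t$, the $t$th query is $t$-blind, so by (4) its answer is that of the envelope of $F^{(t)}$. This function is invariant under reflection through $\operatorname{span}(v_1,\dots,v_t)$, so the gradient lies in that span. The claim follows by induction.

The true run therefore equals the run in which every candidate has loss $L^0$, unless the latter makes more than $k$ queries inside $J$. The latter run does not depend on $J$, so this event has probability at most $\Lambda/(Nk)$. As before, the regret is at least $\epsilon$ with probability at least $1/4$ whenever $\Lambda\le Nk/4=\Theta(\epsilon^{-(d+a/2)})$. ∎
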